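# Reconstruction Flip in Fully Trained Graph Autoencoders: A Sharp Window and Its Consequences

Claude

*Autonomous unpublished manuscript*

## Abstract

A graph autoencoder can reconstruct unseen graphs more accurately than the graphs it was trained on. Kim et al. (NeurIPS 2024) named this *reconstruction flip*, attributed it to a stronger version of the training pattern, and analyzed one small population gradient step of a linear autoencoder. We determine when the flip occurs in that model after training is complete. If the unseen pattern is $r$ times as strong as the training pattern, the difference in loss is, to leading order, proportional to $(r-1)(r^3-r^2-r-1)$. The flip therefore occurs in the window $1<r<1.839\ldots$, whose upper end is the tribonacci constant. The result holds for individual graphs with high probability, for a constant number of training graphs, for every near-optimal weight matrix, and for patterns well beyond two communities. We also extend the first theorem of Kim et al. to every training step. Their second theorem is false as stated, and we replace it by an asymptotically sharp condition for its conclusion to hold at every step.

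## 1 Introduction

Graph autoencoders (Graph-AEs) embed the nodes of a graph and then try to recover the graph from the embeddings [2]. In graph-level anomaly detection (GLAD), a Graph-AE is fitted to normal graphs, and its reconstruction loss serves as an anomaly score.

Kim et al. [1] observed that this score can point the wrong way: a model trained on weak communities may assign a lower loss to strong ones. They supported the observation with two theorems on a linear Graph-AE. Both concern the expected *decrease* in loss during one sufficiently small gradient step from the identity. Neither compares the losses themselves. In fact, for large graphs, the stronger communities still have the larger loss after that step (Appendix A.2).

We close this gap in three stages. First, we follow the same dynamics for any number of steps. Second, we compute the loss of every nearly optimal model fitted to a finite sample. Third, we use that formula to locate the flip. Our contributions are the following:

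- **Whole-trajectory analysis (Theorems 1 and 2):** Training helps graphs of every strength at every step. We find the threshold above which it helps stronger graphs more.
- **Sharp flip window (Theorems 3 and 4):** Our main result proves the flip itself and shows that it ends at the strength ratio $1.839\ldots$
- **Implications (Section 4):** Inside the window, the AUROC of the reconstruction loss tends to zero.

## 2 Related Work and Preliminaries

In this section, we review the closest results and fix notation.

### 2.1 Related work

**Failures of reconstruction scores.** Zhao and Akoglu [3] reported GLAD methods that do worse than chance. For vector data, Bouman and Heskes [4] showed that autoencoders can perfectly reconstruct points far from the training set, and Yamaç et al. [5] described such failures geometrically. The closest work to ours is [1]. We take from it the model, the two-community graphs, and the observation that the expected gradient has only three distinct entries. We know of no later improvement of its theorems.

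**Theory of graph autoencoders.** Linear Graph-AEs were studied by Salha et al. [6] and by Klepper and von Luxburg [7]. Chen et al. [8] turn a small link-prediction excess risk into a guarantee for community detection. They do not compare losses across graph distributions.

**Factorized optimization.** We need gradient descent on a convex function of $WW^\top$ to reach a global minimum (Lemma 3). Related results and arguments appear in [9, 10]. We prove the version we use and claim no novelty for its method.

### 2.2 Preliminary

**Matrices.** We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms, and $\langle\cdot,\cdot\rangle$ for the Frobenius inner product. A symmetric matrix splits as $P=P_+-P_-$ into its positive and negative spectral parts.

**Random graphs.** For symmetric $P\in[0,1]^{n\times n}$, a graph $A\sim\mathbb G(P)$ has a symmetric adjacency matrix with zero diagonal and independent entries $A_{ij}\sim\mathrm{Bernoulli}(P_{ij})$ for $i<j$.

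**Linear graph autoencoders.** As in [1], the node features are one-hot, the embeddings are $AW$, and the loss is
$$\mathcal L(A,W)=\|A-AWW^\top A\|_F^2 .$$

## 3 Analysis of Graph Autoencoders

In this section, we establish the following for a trained linear Graph-AE on large graphs. Let $r$ be the ratio of the unseen strength to the training strength, and let $r_\star=1.839\ldots$ be the unique real root of $r^3=r^2+r+1$.

> **Claims**
> - *Reconstruction flip **occurs** when $1<r<r_\star$.*
> - *Reconstruction flip **does not occur** when $r<1$ or $r>r_\star$.*

### 3.1 Synthetic graphs

**Community type.** Let $n$ be even and let $\sigma\in\{\pm1\}^n$ have zero sum. The Syn-Com graphs of [1] with strength $\tau\in[0,1]$ have the law
$$\mathbb G_\tau=\mathbb G\big(\tfrac12\mathbf 1\mathbf 1^\top+\tfrac\tau2\sigma\sigma^\top\big).$$

**General type.** A *pattern* is a symmetric matrix $B$ with $B\mathbf 1=0$. At density $\rho$ and relative strength $r\ge0$, it gives the edge probabilities
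$$P_r=\rho\mathbf 1\mathbf 1^\top+rB,$$
provided these lie in $[0,1]$. Training graphs have $r=1$. Syn-Com with training strength $\tau_1$ and unseen strength $\tau_2$ corresponds to $\rho=\frac12$, $B=\frac{\tau_1}2\sigma\sigma^\top$ and $r=\tau_2/\tau_1$. Other examples are any number of equal communities, and the ring $B_{ij}\propto\cos(2\pi(i-j)/n)$.

### 3.2 Theoretical analysis

We examine three statements, of which the first two were studied for one step in [1]:

- **(A1)** Training lowers the loss at every strength.
- **(A2)** Training lowers the loss by more at greater strengths.
- **(A3)** After training, the loss is lower at greater strengths.

**Setting.** Given $K$ independent training graphs $A_1,\dots,A_K$, let $f(W)=\operatorname{avg}_k\mathcal L(A_k,W)$. We allow $K=\infty$, in which case the average is an expectation. Gradient descent means
$$W_0=I,\qquad W_{t+1}=W_t-\gamma\nabla f(W_t),\qquad 0<\gamma\le \frac1{40n^4}.\tag{1}$$
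A matrix $W$ with $n$ rows and any number of columns is *$\epsilon$-optimal* if $f(W)\le\inf f+\epsilon n^2$, the infimum being over $n\times n$ matrices.

Theorems 1 and 2 use the setting of [1], namely $K=\infty$ and training law $\mathbb G_{\tau_1}$. There we write
$$\Delta_t(\tau)=\mathbb E_{A\sim\mathbb G_\tau}\big[\mathcal L(A,W_0)-\mathcal L(A,W_t)\big].$$

**Theoretical results.** All proofs are in Appendix A. We begin with (A1).

**Theorem 1 (Generalization at every step).** *For every even $n\ge8$, all $\tau_1,\tau_2\in[0,1]$ and every $t\ge1$, we have $\Delta_t(\tau_2)>0$.*

Theorem 1 of [1] is the case $t=1$ and $n\ge12$, with an unspecified learning rate.

For (A2), Theorem 2 of [1] asserts that $\Delta_1(\tau_2)>\Delta_1(\tau_1)$ for small $\gamma$ whenever $n\ge34$, $\tau_1>0$ and $\tau_1+0.02\le\tau_2\le1$. The correct condition is different.

**Theorem 2 (Threshold for a greater decrease).** *For $0\le\tau_1<\tau_2\le1$, put*
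$$\Theta=\frac{n\,\tau_1^4(\tau_1+\tau_2)(\tau_1^2+\tau_2^2)}{4+3(\tau_1+\tau_2)}.$$
*For every $\xi\in(0,1)$ there is $n_0(\xi)$ such that, for all even $n\ge n_0(\xi)$:*

*(a) If $\Theta\ge1+\xi$, then $\Delta_t(\tau_2)>\Delta_t(\tau_1)$ for every $t\ge1$.*

*(b) If $\Theta\le1-\xi$, then $\Delta_1(\tau_2)<\Delta_1(\tau_1)$ for all sufficiently small $\gamma$.*

*Moreover, for every even $n\ge8$ and all sufficiently small $\tau_1>0$, we have $\Delta_1(1)<\Delta_1(\tau_1)$ for all sufficiently small $\gamma$.*

The last sentence refutes Theorem 2 of [1] for every $n$ in its range. Part (a) restores its conclusion for any fixed $0<\tau_1<\tau_2$ and large $n$, at all steps and with no minimum gap.

To decide (A3), we compute the loss of a trained model.

**Theorem 3 (Loss after training).** *For every $\kappa\in(0,\frac12]$ there are $c,C>0$ with the following property. Let the training law be $\mathbb G(P)$, where $P$ has entries in $[\kappa,1-\kappa]$, and suppose that*
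$$\eta:=\frac1K+\frac{\|P\|_*}{n^{3/2}}\le c.$$
*Let $Q=\Phi P$ be symmetric with entries in $[0,1]$, where $\|\Phi\|\le1/\kappa$, and put*
$$\ell(Q)=\sum_{i,j}Q_{ij}(1-Q_{ij})+\|Q-\Phi P_+\Phi^\top\|_F^2 .$$
*Let $A\sim\mathbb G(Q)$, not necessarily independent of the training graphs. With probability at least $1-C/n$, both of the following hold:*

*(a) For every $\epsilon\in[0,1]$ and every $\epsilon$-optimal $W$,*
$$|\mathcal L(A,W)-\ell(Q)|\le Cn^2\sqrt{\epsilon+\eta}.$$
*The same bound holds for the expected loss of $W$ on a fresh graph from $\mathbb G(Q)$.*

*(b) Gradient descent (1) converges to a global minimizer of $f$.*

No spectral gap is assumed. Since $\|P\|_*\le n\sqrt{\operatorname{rank}P}$, the second term of $\eta$ vanishes whenever the rank is $o(n)$. It is at most $n^{-1/2}$ for every positive semidefinite $P$, whatever its rank.

**Theorem 4 (Flip window).** *Let $P=P_1$ satisfy the assumptions of Theorem 3, and let $0\le r\le1/\kappa$. Let $A'\sim\mathbb G(P_r)$, and let $A\sim\mathbb G(P_1)$ be a fresh graph or a given training graph. With probability at least $1-C/n$, every $\epsilon$-optimal $W$ with $\epsilon\le1$ satisfies*
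$$\Big|\mathcal L(A',W)-\mathcal L(A,W)-(r-1)(r^3-r^2-r-1)\|B_+\|_F^2\Big|\le Cn^2\sqrt{\epsilon+\eta},\tag{2}$$
*where $C$ depends only on $\kappa$.*

*In particular, consider Syn-Com with $0<\tau_1<1$, $0\le\tau_2\le1$ and $\tau_2/\tau_1\notin\{1,r_\star\}$. There are $K_0,n_0,\epsilon_0,C>0$, depending only on $\tau_1$ and $\tau_2$, such that for $K\ge K_0$ and $n\ge n_0$, with probability at least $1-C/n$,*
$$\mathcal L(A',W)<\mathcal L(A,W)\iff \tau_1<\tau_2<r_\star\tau_1$$
*holds for all $\epsilon_0$-optimal $W$, including all sufficiently late iterates of (1).*

To interpret (2), take $B\succeq0$. A stronger pattern makes the edges less random, which saves $(r^2-1)\|B\|_F^2$. The reconstruction is quadratic in its input, so it returns $r^2B$ in place of $rB$, which costs $(r^2-r)^2\|B\|_F^2$. The saving exceeds the cost exactly when $1<r<r_\star$. By (2), the same window applies to every admissible pattern with $\|B_+\|_F$ of order $n$.

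## 4 Implications in Graph-Level Anomaly Detection

In this section, we treat $\mathbb G_{\tau_1}$ as normal and $\mathbb G_{\tau_2}$ as anomalous, with $r\notin\{1,r_\star\}$. We take a finite $K$, and choose $K$, $n$ and $\epsilon$ so that the right side of (2) is below one third of the magnitude of its main term. AUROC is averaged over the training sample.

**The ranking can be almost completely reversed.** By (2), the reconstruction loss has AUROC $O(1/n)$ when $1<r<r_\star$, and $1-O(1/n)$ otherwise. Additional data, wider embeddings and better optimization cannot repair this failure, because (2) covers every near-optimal $W$ and every large $K$.

**A two-sided score succeeds.** Kim et al. [1] propose using reconstruction errors as features instead of assuming that large errors indicate anomalies. Theorem 4 justifies the simplest form of this idea. Score a graph $G$ by $|\mathcal L(G,W)-\mathcal L(A_1,W)|$. Applying (2) with ratio $1$ to a normal graph and with ratio $r$ to an anomaly gives AUROC $1-O(1/n)$, both inside and outside the window.

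## 5 Discussions

We have located the reconstruction flip of the linear Graph-AE and extended the one-step analysis of [1] to the whole trajectory. Two kinds of questions remain.

**Other models and graphs.** The value $r_\star$ is specific to the linear model. The experiments of [1] show a flip at $r=2$ with a nonlinear model on ten nodes, a setting that our theorems do not cover. We also do not treat sparse graphs, or unseen patterns that are not of the form $\Phi P$.

**Quantitative refinements.** We have not computed $K_0$ or $n_0$, bounded the number of steps before the flip appears, or determined the sign of the lower-order term at $r=r_\star$.

## A Proof

We use five published facts, in which $c$ and $C$ are absolute constants.

- **(F1)** Efron–Stein [11, Theorem 3.1]. If $F$ is a function of independent bits and $F^{(e)}$ is its value with bit $e$ toggled, then $\operatorname{Var}F\le\frac12\sum_e\mathbb E(F-F^{(e)})^2$.
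- **(F2)** [12, Corollary 4.4.8]. A symmetric $n\times n$ matrix with independent centered upper entries of sub-Gaussian norm at most $v$ has norm at most $Cv\sqrt n$ with probability at least $1-4e^{-n}$.
- **(F3)** Hanson–Wright [12, Theorem 6.2.1]. If $z$ has independent centered entries in $[-1,1]$, then $\Pr(|z^\top Yz-\mathbb Ez^\top Yz|>u)\le2\exp(-c\min\{u^2/\|Y\|_F^2,\,u/\|Y\|\})$.
- **(F4)** [12, Sections 4.2 and 4.4]. There is a set of at most $9^n$ unit vectors $x$ such that $\|Y\|\le2\max_x|x^\top Yx|$ for every symmetric $Y$.
- **(F5)** [13, Theorem 3.2]. Let $f$ be real analytic. Suppose that $f(x_t)-f(x_{t+1})\ge a\|\nabla f(x_t)\|\|x_{t+1}-x_t\|$ for a fixed $a>0$, and that $f(x_{t+1})=f(x_t)$ implies $x_{t+1}=x_t$. If $(x_t)$ is bounded, then it converges.

Throughout, $M=WW^\top$. Differentiation gives
$$\nabla f(W)=4G(M)W,\qquad G(M)=\operatorname{avg}_k\big(A_k^2MA_k^2-A_k^3\big).\tag{3}$$

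### A.1 Proof of Theorem 1

Let $A\sim\mathbb G_\tau$, and put $N=n/2$, $p=(1+\tau)/2$, $q=1-p$, $s=pq$ and $d=(n-1)s$. The projections
$$\Pi_1=\mathbf 1\mathbf 1^\top/n,\qquad\Pi_2=\sigma\sigma^\top/n,\qquad\Pi_3=I-\Pi_1-\Pi_2$$
have ranks $n_1=n_2=1$ and $n_3=n-2$. They span the matrices that are invariant under all node permutations preserving or exchanging the two communities.

**Moments.** The matrix $\bar A=\mathbb EA$ has zero diagonal and eigenvalues
$$\lambda_1=N-p,\qquad\lambda_2=\frac{(n-1)\tau-1}2,\qquad\lambda_3=-p.$$
The diagonal entries of $\bar A^2$ equal $d_2=(N-1)p^2+Nq^2$.

The off-diagonal entries of $E=A-\bar A$ have second, third and fourth moments $s$, $-s\tau\sigma_i\sigma_j$ and $s(1-3s)$. A product of entries has mean zero if some edge occurs in it exactly once. Hence, for symmetric $Y$ with constant diagonal $y$,
$$\mathbb EE^2=dI,\qquad\mathbb E[EYE]=s\big(Y+(n-2)yI\big),\qquad\mathbb EE^3=s\tau(I-\sigma\sigma^\top),$$
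$$\mathbb E[E^2\bar AE]=\mathbb E[E\bar AE^2]=-s\tau\lambda_2I,\qquad\mathbb EE^4=d\big(1+(2n-7)s\big)I.$$
Expanding powers of $\bar A+E$ gives $\mathbb EA^3=\sum_a\mu_a\Pi_a$ and $\mathbb EA^4=\sum_a\nu_a\Pi_a$, with
$$\mu_a=\lambda_a^3+(2n-1)s\lambda_a+\chi_a,\qquad\nu_a=\lambda_a^4+3ns\lambda_a^2+2\chi_a\lambda_a+\omega.\tag{4}$$
Here $\chi_1=\chi_3=s\tau$, $\chi_2=-s(2\lambda_2+1)$, and
$$\omega=s\big[(n-2)d_2-2\tau\lambda_2+(n-1)(1+(2n-7)s)\big].$$

Define $h_a=\nu_a-\mu_a$ and $H_{ab}=\mathbb E\|\Pi_aA^2\Pi_b\|_F^2\ge0$. Then $H$ is symmetric and $\sum_bH_{ab}=n_a\nu_a$. For $a=1,2$, Jensen's inequality gives $H_{aa}\ge(\lambda_a^2+d)^2$.

**Lemma 1.** *For even $n\ge8$ and all $\tau$ and $a$, we have $\nu_a>2\mu_a$ and $H_{aa}\ge n_a\mu_a$. In particular, $h_a>0$.*

*Proof.* Both inequalities are immediate if $\mu_a<0$. By (4), this covers $a=3$, and $a=2$ with $\lambda_2\le0$. So let $a\in\{1,2\}$ and $\lambda=\lambda_a>0$, and note that $\lambda_1\ge3$.

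*First inequality.* The identity $x^4-2x^3-2(x^2-4)=(x-2)^2(x^2+2x+2)\ge0$ gives
$$\nu_a-2\mu_a\ge2(\lambda^2+d-4).$$
This is positive when $\lambda\ge2$, since either $d>0$, or $\tau=1$ and $\lambda\ge3$.

Otherwise $a=2$ and $0<\lambda<2$, so $\tau<5/7$ and $s>6/49$. From $(n-2)d_2\ge9$ and $(2n-7)s\ge1$ we get $\omega\ge s(5+2(n-1))$. Using $\lambda^3(\lambda-2)\ge-\lambda^2$,
$$\begin{aligned}\nu_2-2\mu_2&=\lambda^3(\lambda-2)+s\big[(3n-4)\lambda^2-4(n-1)\lambda+2\big]+\omega\\&\ge-\lambda^2+s\big[2(n-1)(\lambda-1)^2+(n-2)\lambda^2+7\big].\end{aligned}$$
The last bracket is at least $9\lambda^2+(11\lambda^2-28\lambda+21)>9\lambda^2$, and $9s>1$.

*Second inequality.* For $a=1$, we have $\mu_1\le\lambda^3+3d\lambda\le(\lambda^2+d)^2$. For $a=2$, we have $\mu_2\le\lambda^3+2d\lambda$, so
$$H_{22}-\mu_2\ge(\lambda-1)(\lambda^3+2d\lambda)+d^2.$$
This is nonnegative if $\lambda\ge1$. If $\lambda<1$, then $\tau<3/7$ and $d>10/7$, so the right side is at least $d^2-(1+2d)/4>0$.

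Finally, $2h_a=\nu_a+(\nu_a-2\mu_a)>0$. ∎

**Dynamics.** By (3) and permutation invariance, $W_t=\sum_aw_a\Pi_a$ for all $t$. With $m_a=w_a^2$, the update is
$$w_a\leftarrow(1-4\gamma g_a)w_a,\qquad g_a=\frac1{n_a}\sum_bH_{ab}m_b-\mu_a,$$
where the coefficients are evaluated at $\tau_1$.

Let $\mu_a^+=\max\{\mu_a,0\}$. For $m\in[0,1]^3$, Lemma 1 gives
$$-\mu_a^+(1-m_a)\le g_a\le h_a.$$
Since $\|A\|\le n-1$, both $\mu_a^+$ and $h_a$ are at most $n^4$, so $|4\gamma g_a|\le0.1$. The first step gives $w_a=1-4\gamma h_a\in(0,1)$. If all $w_a$ lie in $(0,1)$, their next values are positive and at most $w_a+0.1w_a(1-w_a^2)<1$. Also, each step lowers $m_a$ by at most $8\gamma h_a$. Thus $\delta_a:=1-m_a$ satisfies, for every $t\ge1$,
$$0<\delta_a<1,\qquad\delta_a\le8\gamma t\,h_a(\tau_1).\tag{5}$$

**Conclusion.** The expected loss at strength $\tau$ is $\mathbb E\|A\|_F^2-2\sum_an_a\mu_am_a+\sum_{a,b}H_{ab}m_am_b$. Therefore
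$$\Delta_t(\tau)=2\sum_an_ah_a(\tau)\delta_a-\sum_{a,b}H_{ab}(\tau)\delta_a\delta_b.\tag{6}$$
Since $\delta_b\le1$, this is at least $\sum_an_a(\nu_a(\tau)-2\mu_a(\tau))\delta_a$, which is positive by Lemma 1. ∎

### A.2 Proof of Theorem 2

**Expansion.** By (4), uniformly in $\tau\in[0,1]$,
$$h_1=N^4+(6s-4p-1)N^3+O(n^2),\qquad h_2=N^4\tau^4+O(n^3\tau^2+n^2),\qquad h_3=O(n^2).\tag{7}$$
The same formulas give $\mathbb E\mathcal L(A,I)=N^4(1+\tau^4)+O(n^3)$. So for fixed strengths and large $n$, the stronger graphs start with the larger loss, as stated in Section 1.

Toggling an edge changes $\mathbf 1^\top A^2\mathbf 1/n$ by at most $4$. By (F1), its variance is $O(n^2)$, so
$$H_{11}=(\lambda_1^2+d)^2+O(n^2)=N^4+(4s-4p)N^3+O(n^2).$$
The bounds $\lambda_2^4\le H_{22}\le\nu_2$ give $H_{22}=N^4\tau^4+O(n^3)$. Every other $H_{ab}$ is $O(n^3)$, because $H_{12}\le\nu_1-H_{11}$ and $H_{3b}\le n\nu_3$.

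Each remainder above is a polynomial in $\tau$ of degree at most four. By equivalence of norms on such polynomials, its Lipschitz constant on $[0,1]$ is at most an absolute constant times its supremum. Put
$$\alpha=4+3(\tau_1+\tau_2),\qquad S=(\tau_1+\tau_2)(\tau_1^2+\tau_2^2),\qquad\psi=\delta_2(2-\delta_2)=1-m_2^2.$$
Taking divided differences in (6) gives
$$F_t:=\frac{\Delta_t(\tau_2)-\Delta_t(\tau_1)}{N^3(\tau_2-\tau_1)}=NS\psi-\alpha\delta_1+(2+\tau_1+\tau_2)\delta_1^2+O\Big(\frac{\delta_1}n+\delta_2+\delta_3\Big).\tag{8}$$
Below, $o(1)$ refers to $n\to\infty$ and is uniform in $t$, $\gamma$ and the admissible strengths.

**Part (a).** We have $nS\tau_1^4=\alpha\Theta\ge4$ and $\tau_1^3\le S\le4$. Hence $\tau_1^4\ge1/n$ and $nS\ge n^{4/7}$. Put $u=8\gamma N^4t$. By (5), (7) and (8),
$$F_t\ge(1-o(1))NS\psi-\min\{(\alpha+o(1))u,\;C\}\tag{9}$$
for an absolute constant $C$.

It remains to bound $\psi$ from below. Since $\tau_1^4\ge1/n$,
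$$g_2\ge\lambda_2^4m_2-\mu_2\ge N^4\tau_1^4(m_2-o(1)).$$
If $m_2\ge1/4$, the inequality $(1-x)^{-4}\ge1+4x$ shows that one step increases $m_2^{-2}$ by at least $(1-o(1))16\gamma N^4\tau_1^4$. If $m_2<1/4$, its next value is below $1/2$. By induction,
$$m_2^{-2}\ge\min\{4,\,1+y\},\qquad y=(2-o(1))\tau_1^4u.$$

If $y\le\xi/2$, then $\psi\ge y/(1+\xi/2)$, and (9) gives
$$F_t\ge\alpha u\Big(\frac{1+\xi}{1+\xi/2}-1-o(1)\Big)>0.$$
If $y>\xi/2$, then $\psi\ge\xi/3$, and (9) is positive because $NS\to\infty$.

**Part (b).** Now $\tau_1^7\le10/n$, so $\tau_1=o(1)$. At $t=1$ we have $\delta_a=8\gamma h_a(\tau_1)-16\gamma^2h_a(\tau_1)^2$. By (7) and (8),
$$\lim_{\gamma\to0}\frac{F_1}{8\gamma N^4}=\alpha(\Theta-1)+O(\tau_1^2+1/n)\le-4\xi+o(1)<0.$$

**The counterexample.** By (6), for every $n$,
$$\lim_{\gamma\to0}\frac{\Delta_1(\tau_2)-\Delta_1(\tau_1)}{16\gamma}=\sum_an_ah_a(\tau_1)\big(h_a(\tau_2)-h_a(\tau_1)\big).\tag{10}$$
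Put $k=n-1\ge7$. Formula (4) gives
$$x:=16h_1(0)=k^4+k^3+2k^2-4k,\qquad z:=16h_2(0)=16h_3(0)=3k^2+5k+8,$$
$$16h_1(1)=16h_2(1)=(k-1)^3(k-3),\qquad h_3(1)=2<h_3(0).$$
Since $x\ge k^4$ and $z\le k^3$,
$$(x+z)(k-1)^3(k-3)\le x(1+1/k)(k-1)k^3<x^2.$$
Thus (10) is negative at $(\tau_1,\tau_2)=(0,1)$. By continuity, it remains negative for all small $\tau_1>0$. ∎

### A.3 Proof of Theorem 3

Here $C$ depends only on $\kappa$ and may change from line to line. Since $\|P\|_*\ge\operatorname{tr}P\ge\kappa n$, we have $\eta\ge\kappa n^{-1/2}$. Taking $c$ small therefore makes both $n$ and $K$ as large as we need.

The plan is to rescale $M$ so that, by Jensen's inequality, the excess training loss controls the distance from the rescaled matrix to $P_+$. Put
$$\beta=\kappa n/12,\qquad D=(P^2+\beta I)^{1/2},\qquad J=PD^{-1},\qquad M_0=D^{-1}P_+D^{-1}.$$
These matrices commute, $\|J\|\le1$, and $\|D^{-1}\|\le Cn^{-1/2}$. Computing on eigenvalues, and using $\lambda^2/(\lambda^2+\beta)\le|\lambda|/(2\sqrt\beta)$, we get
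$$\|J\|_F^2\le C\eta n,\qquad\|P_+-JP_+J\|_F\le\|P-JPJ\|_F\le\sqrt\beta\,\|J\|_F\le Cn\sqrt\eta.\tag{11}$$
Define
$$\theta_k=1+\frac{\|A_k-P\|}{\sqrt n},\qquad\Sigma=\operatorname{avg}_kA_k^2,\qquad Z_k=D^{-1}A_k^3D^{-1},\qquad\Gamma=\operatorname{avg}_kZ_k.$$
Then $\|A_kD^{-1}\|\le C\theta_k$, and hence $\|Z_k\|_F\le C\theta_k^2n$.

**Lemma 2.** *With probability at least $1-C/n$,*
$$\text{(i) }\operatorname{avg}_k\theta_k^4\le C,\qquad\text{(ii) }\Sigma\succeq(1-C\eta)D^2,\qquad\text{(iii) }\|\Gamma-P\|_F\le Cn\sqrt\eta.$$

*Proof.* We treat finite $K$. For $K=\infty$, the sampling errors below are zero. Let $\bar A=P-\operatorname{diag}(P)$, $E_k=A_k-\bar A$ and $V=\mathbb EE_k^2$. The matrix $V$ is diagonal, and $3\beta I\preceq V\preceq nI$.

*(i)* By (F2), $\theta_k\le C_0$ with probability at least $1-4e^{-n}$, for an absolute constant $C_0$. Always $\theta_k\le1+\sqrt n$. Thus $\mathbb E[\theta_k^4\mathbf 1_{\theta_k>C_0}]\le Cn^2e^{-n}$. This gives $\mathbb E\theta_k^4\le C$, and Markov's inequality gives (i).

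*(ii)* The entries of $\bar E=\operatorname{avg}_kE_k$ have sub-Gaussian norm at most $C/\sqrt K$. By (F2), $\|\bar E\|\le C\sqrt{n/K}$ with probability at least $1-4e^{-n}$.

For a unit vector $x$, let $\Lambda$ be the linear map from the centered edge variables to $(E_1x,\dots,E_Kx)$. It has norm at most $\sqrt2$ and rank at most $nK$. Applying (F3) to $\Lambda^\top\Lambda$ with $u=Cn\sqrt K$ gives
$$|x^\top(\operatorname{avg}_kE_k^2-V)x|\le Cn/\sqrt K$$
with probability at least $1-2e^{-4n}$. By (F4), $\|\operatorname{avg}_kE_k^2-V\|\le Cn/\sqrt K$ with probability at least $1-2e^{-n}$.

Put $F=\bar A+\bar E-P$. On these events, $\|F\|^2\le C(1+n/K)\le a\beta$ for some $a=C\eta<1$. For large $K$,
$$\Sigma=(P+F)^2+\operatorname{avg}_kE_k^2-\bar E^2\succeq(P+F)^2+2\beta I.$$
Since $PF+FP\succeq-aP^2-a^{-1}F^2$, we conclude that $\Sigma\succeq(1-a)P^2+\beta I\succeq(1-a)D^2$.

*(iii)* We first estimate the mean, dropping the index $k$. We have
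$$\mathbb EA^3=\bar A^3+\bar AV+V\bar A+\mathbb E[E\bar AE+E^3].$$
The last matrix has zero diagonal and off-diagonal entries $\bar A_{ij}\mathbb EE_{ij}^2+\mathbb EE_{ij}^3$, so its Frobenius norm is at most $n$. Next, $\bar AD^{-1}-J$ has operator norm at most $Cn^{-1/2}$ and Frobenius norm at most $C$, and $\|\bar A-P\|_F\le\sqrt n$. Consequently,
$$\|D^{-1}\bar A^3D^{-1}-JPJ\|_F\le C\sqrt n,\qquad\|D^{-1}\bar AVD^{-1}\|_F\le C\sqrt n\,(\|J\|_F+1).$$
By (11), $\|\mathbb EZ-P\|_F\le Cn\sqrt\eta$.

For the fluctuations, fix a symmetric $T$ and put $Y=D^{-1}TD^{-1}$, so that $\langle T,Z\rangle=\langle Y,A^3\rangle$. Toggling the edge $ij$ adds $\pm U$ to $A$, where $U=e_ie_j^\top+e_je_i^\top$. Since $U^2$, $U^3$ and $UAU$ have Frobenius norm at most $2$, this changes $\langle Y,A^3\rangle$ by at most
$$2\big|(A^2Y+AYA+YA^2)_{ij}\big|+C(\|AY\|_F+\|Y\|_F).$$
The squares of these bounds sum to at most $Cn^2(\|AY\|_F^2+\|Y\|_F^2)\le C\theta^2n\|T\|_F^2$. By (F1),
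$$\operatorname{Var}\langle T,Z\rangle\le Cn\|T\|_F^2.\tag{12}$$

With $\tilde Z_k=Z_k-\mathbb EZ$, write
$$\Big\|\sum_k\tilde Z_k\Big\|_F^2=\sum_k\|\tilde Z_k\|_F^2+2\sum_{k<l}\langle\tilde Z_k,\tilde Z_l\rangle.$$
On the event (i), the first sum is at most $CKn^2$. The terms of the second sum are centered and uncorrelated. Conditioning on $\tilde Z_l$ in (12) shows that each has variance at most $Cn^3$. By Chebyshev's inequality, that sum exceeds $Kn^2$ with probability at most $C/n$. Outside these events, $\|\Gamma-\mathbb EZ\|_F\le Cn/\sqrt K$, which proves (iii). ∎

From now on we assume the event of Lemma 2.

**Step 1: The reference model.** For any adjacency matrix $A$, put $\theta=1+\|A-Q\|/\sqrt n$. Since $QD^{-1}=\Phi J$, we have $\|AD^{-1}\|\le C\theta$. Consider
$$R:=AM_0A-QM_0Q=(A-Q)M_0A+QM_0(A-Q).$$
The factor $D^{-1}P_+$ of $M_0$ has operator norm at most $1$ and Frobenius norm at most $\|J\|_F$. Hence
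$$\|R\|\le C\theta^2\sqrt n,\qquad\|R\|_F\le C\theta^2n\sqrt\eta.\tag{13}$$
Apply this with $Q=P$ and $A=A_k$. Since $PM_0P=JP_+J$,
$$\|A_kM_0A_k\|_F^2\le\|P_+\|_F^2+2\|P\|_*\|R\|+\|R\|_F^2\le\|P_+\|_F^2+C\theta_k^4\eta n^2.$$
Writing $f_0=\operatorname{avg}_k\|A_k\|_F^2$, we obtain
$$\inf f\le f(M_0^{1/2})\le f_0-2\langle P_+,\Gamma\rangle+\|P_+\|_F^2+C\eta n^2.\tag{14}$$

**Step 2: Every near-optimal model is close to the reference.** Let $X=DMD\succeq0$. By Jensen's inequality, Lemma 2(ii), and monotonicity of the Frobenius norm on positive semidefinite matrices,
$$\operatorname{avg}_k\|A_kMA_k\|_F^2=\operatorname{avg}_k\|W^\top A_k^2W\|_F^2\ge\|W^\top\Sigma W\|_F^2\ge(1-C\eta)\|X\|_F^2.\tag{15}$$
Therefore $f(W)\ge f_0-2\langle X,\Gamma\rangle+(1-C\eta)\|X\|_F^2$.

Suppose that $W$ is $\epsilon$-optimal, and put $\Xi=X-P_+$. Comparing with (14) gives
$$\|X\|_F^2-\|P_+\|_F^2-2\langle\Xi,P\rangle\le C\eta\|X\|_F^2+2\langle\Xi,\Gamma-P\rangle+(\epsilon+C\eta)n^2.$$
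The left side equals $\|\Xi\|_F^2+2\langle X,P_-\rangle$, which is at least $\|\Xi\|_F^2$. On the right, $\|X\|_F^2\le2\|\Xi\|_F^2+2n^2$, and Lemma 2(iii) gives $2\langle\Xi,\Gamma-P\rangle\le\frac12\|\Xi\|_F^2+C\eta n^2$. For small $c$, it follows that
$$\|\Xi\|_F\le Cn\sqrt{\epsilon+\eta}.\tag{16}$$

**Step 3: The loss on a test graph.** Put $\hat Q=\Phi P_+\Phi^\top$. Then
$$AMA-\hat Q=(AD^{-1})\,\Xi\,(D^{-1}A)+R+\Phi(JP_+J-P_+)\Phi^\top.$$
By (11), (13) and (16), this has Frobenius norm at most $C\theta^2n\sqrt{\epsilon+\eta}$.

Since $A_{ij}^2=A_{ij}$,
$$\big|\|A-\hat Q\|_F^2-\ell(Q)\big|=\big|\langle A-Q,\mathbf 1\mathbf 1^\top-2\hat Q\rangle\big|\le\theta\sqrt n\,(n+2\|\hat Q\|_*)\le C\theta\eta n^2.$$
Together with $\|A-\hat Q\|_F\le Cn$, these estimates give
$$|\mathcal L(A,W)-\ell(Q)|\le C\theta^4n^2\sqrt{\epsilon+\eta}.$$
This holds for all $A$ and all $\epsilon$-optimal $W$ simultaneously. For $A\sim\mathbb G(Q)$, the argument for Lemma 2(i) gives $\mathbb E\theta^4\le C$, and $\theta\le C_0$ with probability at least $1-4e^{-n}$. This proves part (a).

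Part (b) follows from Lemma 2(ii) and the next lemma.

**Lemma 3.** *If $\Sigma\succ0$, gradient descent (1) converges to a global minimizer of $f$.*

*Proof.* **Descent.** We have $f(I)\le n^4$. Whenever $f(W)\le n^4$, the triangle and Cauchy–Schwarz inequalities give
$$\operatorname{avg}_k\|A_kMA_k\|_F^2\le4n^4,\quad\operatorname{avg}_k\|A_kW\|^2\le2n^2,\quad\|G(M)\|\le n^4,\quad\|\nabla f(W)\|_F\le6n^4.$$
The next step thus has length at most $0.15$, and $\operatorname{avg}_k\|A_kW'\|^2\le3n^2$ at every point $W'$ along it. For $\|U\|_F=1$, the second derivative of $\mathcal L(A,\cdot)$ at $W'$ in direction $U$ is
$$2\|A(UW'^\top+W'U^\top)A\|_F^2+4\langle AW'W'^\top A-A,\;AUU^\top A\rangle\le12n^2\|AW'\|^2+4n^3.$$
Its average is at most $40n^4\le1/\gamma$. By induction,
$$f(W_{t+1})\le f(W_t)-\tfrac\gamma2\|\nabla f(W_t)\|_F^2\qquad\text{for all }t.$$
Jensen's inequality, as in (15), gives $\|W_t^\top\Sigma W_t\|_F\le2n^2$, so the iterates are bounded. By (F5), they converge to some $W_\infty$. Writing $M_\infty=W_\infty W_\infty^\top$ and $G_\infty=G(M_\infty)$, we have $G_\infty W_\infty=0$.

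**Optimality.** By (3), $W_{t+1}=T_tW_t$ with $T_t=I-4\gamma G(W_tW_t^\top)$. Since $\|T_t-I\|\le0.1$, every $W_t$ is invertible, and $T=\lim T_t$ is positive definite.

Suppose that $G_\infty$ has a negative eigenvalue. Let $\Pi$ project onto the eigenspaces of $T$ with eigenvalues above $1$, and let $1+4e$ be the smallest such eigenvalue. Choose $t_0$ so that $\|T_t-T\|\le e$ for $t\ge t_0$. For such $t$ and any $x$ with $\|(I-\Pi)x\|\le\|\Pi x\|$,
$$\|\Pi T_tx\|\ge(1+2e)\|\Pi x\|\ge\|(I-\Pi)T_tx\|.$$
Choose $y$ so that $W_{t_0}y$ is a nonzero vector in the range of $\Pi$. Iterating the last display gives $\|W_ty\|\to\infty$, a contradiction.

Hence $G_\infty\succeq0$ and $\langle G_\infty,M_\infty\rangle=0$. The loss is convex in $M$ with gradient $2G(M)$. So, for every $W$,
$$f(W)\ge f(W_\infty)+2\langle G_\infty,M-M_\infty\rangle\ge f(W_\infty).\qquad∎$$

### A.4 Proof of Theorem 4

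Let $\Pi_1=\mathbf 1\mathbf 1^\top/n$ and $\Phi=\Pi_1+r(I-\Pi_1)$, so that $\|\Phi\|\le1/\kappa$. Since $B\mathbf 1=0$,
$$P_r=\Phi P,\qquad\Phi P_+\Phi^\top=\rho\mathbf 1\mathbf 1^\top+r^2B_+.$$
The matrices $\mathbf 1\mathbf 1^\top$, $B_+$ and $B_-$ are mutually orthogonal. Therefore
$$\begin{aligned}\ell(P_r)&=\rho(1-\rho)n^2-r^2\|B\|_F^2+(r-r^2)^2\|B_+\|_F^2+r^2\|B_-\|_F^2\\&=\rho(1-\rho)n^2+(r^4-2r^3)\|B_+\|_F^2.\end{aligned}$$
Apply Theorem 3(a) to $A'$ and to $A$, and subtract. The factorization $r^4-2r^3+1=(r-1)(r^3-r^2-r-1)$ gives (2).

For Syn-Com, take $\kappa=\min\{\tau_1,(1-\tau_1)/2\}$. Then $r\le1/\kappa$, $\|B_+\|_F^2=n^2\tau_1^2/4$, and $\eta\le1/K+n^{-1/2}$. The quartic is negative on $(1,r_\star)$ and positive outside $[1,r_\star]$. For large $K_0$ and $n_0$ and small $\epsilon_0$, the main term of (2) thus determines the sign of $\mathcal L(A',W)-\mathcal L(A,W)$. By Theorem 3(b), all sufficiently late iterates of (1) are $\epsilon_0$-optimal. ∎
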